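# On the Bregman Proximal Point Algorithm for Continuous Pseudomonotone Operators without the Cutting Plane Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman Proximal Point Algorithm (BPPA) is studied for solvable variational inequalities in $\mathbb R^n$, with regularization parameters between two positive constants. Langenberg proved convergence without the cutting plane property when the boundary of the feasible set contains no line segment, and conjectured convergence on more general sets.

We prove convergence for every continuous pseudomonotone operator on a polyhedron with nonempty interior. If smooth strictly convex constraints are added, the iterates converge for locally Lipschitz pseudomonotone operators. For continuous ones they converge at least along a set of indices of density one. The Bregman-like function must be zone-coercive and satisfy an integrability condition, which holds for all functions of Kaplan–Tichatschke type and all locally Hölder continuous ones. The main theorem contains Langenberg's. An example shows that pseudomonotonicity with respect to the solution set alone is not enough.

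*Keywords:* Variational inequalities, pseudomonotone operators, Bregman distances, interior proximal methods, cutting plane property

*Mathematics Subject Classification:* 47J20, 65K15, 90C33

## 1. Introduction

For a set $K\subset\mathbb R^n$ and an operator $F:\mathbb R^n\to2^{\mathbb R^n}$, the variational inequality $VI(K,F)$ asks for

$$x^*\in K\ \text{ and }\ f^*\in F(x^*)\quad\text{with}\quad\langle f^*,z-x^*\rangle\ge0\ \ \forall z\in K. \tag{1}$$

Its solution set is denoted by $S$. A line segment always has positive length. We work on the class of feasible sets used by Langenberg [10].

**Assumption A.**

(A.1) $S\neq\emptyset$.

(A.2) $K=\{x: g_i(x)\le0,\ i\in I_1\cup I_2\}$ for finitely many functions $g_i$, affine for $i\in I_1$ and convex and continuously differentiable for $i\in I_2$. The set $M=\{x\in K: g_j(x)=0\text{ for some }j\in I_2\}$ contains no line segment.

(A.3) Some point satisfies all constraints strictly.

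Any strictly feasible system of affine and smooth strictly convex constraints is admitted. We write $P=\{x: g_i(x)\le0,\ i\in I_1\}$.

**Definition 1.1.** The operator $F$

- is **pseudomonotone** on a set $X$ (Karamardian [8]) if $\langle f^x,y-x\rangle\ge0$ implies $\langle f^y,x-y\rangle\le0$ for all $x,y\in X$, $f^x\in F(x)$, $f^y\in F(y)$;
- is **pseudomonotone with respect to $S$** if $\langle f,x^*-x\rangle\le0$ for all $x^*\in S$, $x\in K$, $f\in F(x)$;
- has the **cutting plane property** (CPP) if $x^*\in S$, $x\in K$, $f\in F(x)$ and $\langle f,x^*-x\rangle\ge0$ together imply $x\in S$.

The classical theory of the BPPA uses paramonotonicity or another condition implying the CPP [3, 4, 7, 9, 15]. Such conditions typically fail for saddle point problems. They can be avoided by changing the method, for instance through logarithmic-quadratic distances [1] or an additional extragradient step [11].

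For the BPPA itself, Theorem 5.8 of [10] gives convergence without the CPP if $F$ is pseudomonotone with respect to $S$ and $\partial K$ contains no line segment. In dimension at least two this excludes orthants, boxes and simplices. Section 6 of [10] conjectures that the restriction on $\partial K$ is unnecessary.

The closest later result known to us is due to Orabona [12]. He proves convergence of an explicit entropic method for convex-concave problems with Lipschitz gradient on a product of simplices. His proof bounds the failure of Fejér monotonicity near a cluster point by the size of certain inactive coordinates. We use this idea too. For continuous pseudomonotone operators, however, such a bound can fail (Example 4.6). Our main new step is to obtain the bound for a different point, which lies on the opposite side of a solution.

The following results are proved under (A.1)–(A.3), for parameters between two positive constants and for the Bregman-like functions of Section 2.

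- If $F$ is continuous and pseudomonotone on $K$, the iterates converge to a solution when $K$ is a polyhedron or $F$ is locally Lipschitz (Corollary 5.7).
- For such an $F$ on a general $K$, convergence can fail only if the solution is unique, is a zero of $F$, belongs to $M$ and lies on a boundary segment. Even then the iterates converge to it along a set of indices of density one (Theorem 5.6).
- Single-valuedness, continuity and pseudomonotonicity are needed only near the convex hull of the boundary segments. Elsewhere the hypotheses of [10] suffice, so Theorem 5.6 contains [10, Theorem 5.8].
- For operators that are only pseudomonotone with respect to $S$, the conjecture is false (Example 6.1).

## 2. Bregman-like functions and the algorithm

For $z\in K$ and $x\in\operatorname{int}K$ put $D(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$.

**Definition 2.1 (see [7, 10]).** A function $h:K\to\mathbb R$ is a zone-coercive Bregman-like function if the following hold.

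(B.1) $h$ is continuous and strictly convex on $K$, and continuously differentiable on $\operatorname{int}K$.

(B.2) $D(z,\cdot)$ has bounded sublevel sets for each $z\in K$.

(B.3) Every sequence $y^k\to p$ with $y^k\in\operatorname{int}K$ satisfies (a) $D(p,y^k)\to0$, or (b) $D(z,y^k)\to\infty$ for all $z\in K\setminus\{p\}$.

(B.4) $\nabla h(\operatorname{int}K)=\mathbb R^n$.

We fix such a function. It has two further properties; see [15, Theorem 2.4], [2] and [10, Section 2].

(B.5) If $D(z^k,y^k)\to0$ and one of the two sequences converges, the other converges to the same limit.

(B.6) If $y^k\to p\in\partial K$, then $D(z,y^k)\to\infty$ for every $z\in\operatorname{int}K$.

Call $p\in K$ **flat** if there are interior points $y^k\to p$ and a point $z\in K\setminus\{p\}$ such that $D(z,y^k)$ is bounded. The next lemma is a local version of Pauwels' results [13] relating alternative (a) to polyhedrality.

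**Lemma 2.2.**

1. *If $K$ coincides with $P$ near $p\in K$, in particular if $p\notin M$, then $D(p,x)\to0$ as $x\to p$.*
2. *If $p$ is flat, then $K$ coincides with $P$ near $p$. If moreover $p\in\partial K$, then $[p,z]\subset\partial K$ for each $z$ as in the definition of flatness.*

**Proof.** *1.* For $x$ near $p$ we have $2x-p\in K$. Hence $0\le D(p,x)\le h(p)-2h(x)+h(2x-p)\to0$.

*2.* We may assume $p\in\partial K$. Interlace $\{y^k\}$ with any sequence of interior points tending to $p$. The result violates (b), so it satisfies (a). Thus $D(p,x)\to0$ as $x\to p$. By convexity, $D(w,y^k)$ is bounded for each $w\in[p,z]$, and (B.6) gives $[p,z]\subset\partial K$. Since $\partial K\cap\operatorname{int}P\subset M$, assumption (A.2) forces $p\notin\operatorname{int}P$.

Choose an open ball $V$ about $p$ with $D(p,\cdot)\le1$ on $V\cap\operatorname{int}K$. Suppose that $V$ contains a point of $P\setminus K$. Joining it to a point of $V\cap\operatorname{int}K$, we find $b\in V\cap\partial K\cap\operatorname{int}P$. Then $b\ne p$ and $(p,b]\subset\operatorname{int}P$. By (A.2) this segment is not contained in $\partial K$, so $(p,b)\subset\operatorname{int}K$.

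Let $w$ be its midpoint. For $x\in(w,b)$, convexity gives $D(w,x)\le D(p,x)\le1$. Letting $x\to b$ contradicts (B.6). □

Write $K_r(p)=\{x\in K:\|x-p\|_\infty\le r\}$. We impose one additional condition on $h$.

(B.7) For every flat point $p$ there is $r>0$ such that, for each $z\in K_r(p)$, the function
$$\rho_z(\theta)=\sup\{D(z,x):\ x\in\operatorname{int}K,\ x\in\theta z+(1-\theta)K_r(p)\}$$
is integrable over $(0,1)$.

The function $\rho_z$ is nonincreasing, and (B.7) persists when $r$ is decreased.

The proof in [10] uses the Bregman-like functions of Kaplan and Tichatschke (see [7] and [10, Lemma 2.2]),

$$h(x)=\sum_i\phi(g_i(x))+\frac\kappa2\|x\|^2,\qquad\kappa>0. \tag{2}$$

Here $\phi$ is continuous, increasing and strictly convex on $(-\infty,0]$, and continuously differentiable on $(-\infty,0)$. Moreover $t\phi'(t)\to0$ and $\phi'(t)\to\infty$ as $t\uparrow0$.

**Lemma 2.3.** *Condition (B.7) holds in each of the following cases.*

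1. *$h$ has the form (2).*
2. *On each compact subset of $K$, the modulus of continuity $\omega$ of $h$ satisfies $\int_0^1\omega(s)s^{-1}ds<\infty$. This covers locally Hölder continuous functions, such as the entropy on an orthant.*
3. *$\partial K$ contains no line segment.*

**Proof.** *1.* First, no point of $M$ is flat, by the argument of [10, Theorem 5.4]. Indeed, let $p\in K$, $g_j(p)=0$ with $j\in I_2$, and $z\in K\setminus\{p\}$. Then $\langle\nabla g_j(p),z-p\rangle<0$, since otherwise $[p,z]\subset M$. As $x\to p$,
$$D(z,x)\ge\phi(g_j(z))-\phi(g_j(x))-\phi'(g_j(x))\langle\nabla g_j(x),z-x\rangle\to\infty .$$

Now let $p$ be flat, and choose $r$ with $K_r(p)\cap M=\emptyset$. For $x$ as in the definition of $\rho_z(\theta)$ we have $g_i(x)\le\theta g_i(z)$. Hence, with a constant $c$,
$$D(z,x)\le c+\sum_{i\in I_1}\phi'(g_i(x))\big(g_i(x)-g_i(z)\big)\le c+\sum_{i\in I_1:\ g_i(z)<0}|g_i(z)|\,\phi'(\theta g_i(z)).$$
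The $i$-th summand on the right has integral $\phi(0)-\phi(g_i(z))$.

*2.* Let $x=\theta z+(1-\theta)x'$ with $z,x'\in K_r(p)$, and let $d=\operatorname{diam}K_r(p)$. Then
$$\langle\nabla h(x),x-z\rangle=\frac{1-\theta}{\theta}\langle\nabla h(x),x'-x\rangle\le\frac{1-\theta}{\theta}\big(h(x')-h(x)\big)\le\frac{\omega(\theta d)}{\theta}.$$
So $\rho_z(\theta)\le\omega(d)+\omega(\theta d)/\theta$.

*3.* By Lemma 2.2 all flat points are interior. Thus $\rho_z$ is bounded for small $r$. □

**Algorithm 2.4 (BPPA).** *Choose $x^0\in\operatorname{int}K$. For $k=1,2,\dots$ choose $\chi_k>0$ and find $x^k\in\operatorname{int}K$ and $f^k\in F(x^k)$ with*

$$f^k+\chi_k\big(\nabla h(x^k)-\nabla h(x^{k-1})\big)=0. \tag{3}$$

Our results apply to every infinite sequence satisfying (3). The subproblems need not have unique solutions.

## 3. Preliminary convergence analysis

Let $\Gamma$ be the convex hull of the union of all line segments contained in $\partial K$.

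**Assumption A (continued).**

(A.4) $F$ is pseudomonotone with respect to $S$.

(A.5) $0<\underline\chi\le\chi_k\le\overline\chi<\infty$ for all $k$.

(A.6) If $z^k\to z$ in $K$ and $v^k\in F(z^k)$, then a subsequence of $\{v^k\}$ converges to an element of $F(z)$.

(A.7) There is an open set $U\supset\Gamma$ such that $F$ is single-valued, continuous and pseudomonotone on $K\cap U$.

Conditions (A.1)–(A.6) are among the hypotheses of [10, Theorem 5.8]. Condition (A.7) replaces the requirement $\Gamma=\emptyset$ made there. Throughout Sections 3–5 we assume (A.1)–(A.7) and (B.1)–(B.7).

For $x\in K\cap U$ define
$$\ell_x(z)=\langle F(x),z-x\rangle,\qquad Z(x)=\{z\in K:\ell_x(z)=0\},\qquad Z^-(x)=\{z\in K:\ell_x(z)<0\}.$$
Such a point $x$ is a solution exactly when $Z^-(x)=\emptyset$. Pseudomonotonicity reads

$$\ell_x(y)\ge0\ \Longrightarrow\ \ell_y(x)\le0\qquad(x,y\in K\cap U). \tag{4}$$

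Put $\lambda_k=1/\chi_k$, $a_k(z)=\langle f^k,z-x^k\rangle$ and $\delta_k=D(x^k,x^{k-1})$. The three-point formula and (3) give

$$D(z,x^k)-D(z,x^{k-1})=\lambda_ka_k(z)-\delta_k\qquad(z\in K). \tag{5}$$

We begin with standard consequences, cf. [10, Theorems 3.2 and 5.1].

**Lemma 3.1.**

1. *The sequence $\{x^k\}$ is bounded, $\sum\delta_k<\infty$, and $x^k-x^{k-1}\to0$.*
2. *For $z\in K\cap\operatorname{aff}S$ we have $\sum|a_k(z)|<\infty$, and $D(z,x^k)$ converges.*
3. *Every cluster point in $\operatorname{int}K$ is a solution.*

**Proof.** For $x^*\in S$ we have $a_k(x^*)\le0$. By (5) and (A.5), $D(x^*,x^k)$ is nonincreasing, and both $\sum\delta_k$ and $\sum|a_k(x^*)|$ are finite. Part 1 follows from (B.2) and (B.5). Part 2 follows from (5), since $a_k$ is affine. If $x^{k_l}\to p\in\operatorname{int}K$, then $f^{k_l}\to0$ by (3), so $0\in F(p)$ by (A.6). □

**Lemma 3.2.** *Let $p\in\Gamma$, $z\in K$ and $\ell_p(z)\ne0$. There are $c,r>0$ such that, for all large $k$ with $\|x^k-p\|\le r$, the difference $D(z,x^k)-D(z,x^{k-1})$ has the sign of $\ell_p(z)$ and absolute value at least $c$.*

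**Proof.** Use (5), the continuity of $F$ at $p$, the bound $\lambda_k\ge1/\overline\chi$, and $\delta_k\to0$. □

Let $C$ be the set of cluster points of $\{x^k\}$, and put
$$C_0=C\setminus S,\qquad E=\{z\in K:\ \sup_kD(z,x^k)<\infty\}\supset S .$$
If $z=\sum\beta_iz_i$ is a convex combination of points of $K$ with positive weights, then $\sum\beta_iD(z_i,x)-D(z,x)$ does not depend on $x$. As $D\ge0$, it follows that

$$z\in E\iff z_i\in E\ \text{ for all }i. \tag{6}$$

We shall examine the consequences of the hypothesis

(H) $\{x^k\}$ does not converge to a solution.

**Lemma 3.3.** *Assume (H).*

1. *Each $p\in C_0$ is flat, and $[p,x^*]\subset\partial K$ for every $x^*\in S$.*
2. *The sequence $\{x^k\}$ does not converge.*
3. *$C_0\cap\operatorname{aff}S=\emptyset$. If $C$ contains a solution $x^*$, then $S=\{x^*\}$ and $x^*\in M$.*
4. *$C_0\neq\emptyset$ and $C\cup S\subset\Gamma$.*
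5. *For each $p\in C$, the function $\ell_p$ vanishes on $E$.*

**Proof.** *1.* Since $S\subset E$, a cluster point that differs from some solution is flat. By Lemma 3.1, $C_0\subset\partial K$. Now apply Lemma 2.2.

*2.* A limit $p$ would belong to $C_0\subset\Gamma$. For $z\in Z^-(p)$, Lemma 3.2 would give $D(z,x^k)\to-\infty$.

*3.* Let $p\in C\cap\operatorname{aff}S$, so that $D(p,x^k)$ converges. If $K$ coincided with $P$ near $p$, the limit would be zero by Lemma 2.2, and then $x^k\to p$ by (B.5). Hence $p\in M$ and $p$ is not flat. The latter implies $S=\{p\}$.

*4.* The set $C$ has at least two points, and at most one of them is a solution. So $C_0\ne\emptyset$, and part 1 gives the inclusion.

*5.* Let $x^{k_l}\to p$ and $\ell_p(z)\ne0$. For each fixed $i$ we also have $x^{k_l+i}\to p$. Given $R\in\mathbb N$, Lemma 3.2 therefore yields $|D(z,x^{k_l+R})-D(z,x^{k_l})|\ge cR$ for large $l$. Thus $z\notin E$. □

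**Remark 3.4.** The case $x^*\in M$ in part 3 needs care, because convergence of $D(p,y^k)$ for one cluster point $p$ does not force a sequence $\{y^k\}$ to converge. On the unit disc with $h(x)=-\sqrt{1-\|x\|^2}$ and $p=(1,0)$, we have $D(p,x)=1$ along the ellipse $x_2^2=2x_1(1-x_1)$, $x\neq p$; cf. [13]. This ellipse passes through both $p$ and $0$. For this reason we do not use [10, Theorem 4.6].

## 4. Four lemmas on cutting planes

The results of this section concern $F$ and $K$ only.

**Lemma 4.1.** *Let $q_1,\dots,q_m\in\Gamma$ and $q\in\operatorname{conv}\{q_i\}$, with $\ell_{q_i}(q)\ge0$ for all $i$. Then $Z^-(q)\subset\bigcup_iZ^-(q_i)$.*

**Proof.** Let $z\in K$ satisfy $\ell_{q_i}(z)\ge0$ for all $i$, and put $w=q+t(z-q)$ for small $t>0$. Then $\ell_{q_i}(w)\ge0$, so $\ell_w(q_i)\le0$ by (4). Hence $\ell_w(q)\le0$, that is, $\langle F(w),z-q\rangle\ge0$. Letting $t\downarrow0$ gives $\ell_q(z)\ge0$. □

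In particular, $S$ is convex whenever $S\subset\Gamma$.

We shall use the Hartman–Stampacchia theorem [5]: a variational inequality with a continuous operator on a nonempty compact convex set has a solution.

**Lemma 4.2.** *Let $K'\subset K$ be convex, and let $Q\subset K'\cap\Gamma$ be nonempty, compact and convex. Suppose that for each $z\in K'$ there is $q\in Q$ with $\ell_q(z)\ge0$. Then there is a single $q\in Q$ with $\ell_q\ge0$ on $K'$.*

**Proof.** Suppose not. A partition of unity gives a continuous map $\zeta:Q\to K'$ with $\ell_q(\zeta(q))<0$ for all $q\in Q$. By compactness, there is $t\in(0,1)$ such that all points $w(q)=q+t(\zeta(q)-q)$ lie in $K'\cap U$ and satisfy $\langle F(w(q)),\zeta(q)-q\rangle<0$.

Let $\bar q$ solve $VI(Q,F\circ w)$, and put $\bar w=w(\bar q)$. For every $q\in Q$,
$$\ell_{\bar w}(q)=\langle F(\bar w),q-\bar q\rangle-t\langle F(\bar w),\zeta(\bar q)-\bar q\rangle>0 .$$
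By (4), $\ell_q(\bar w)<0$ for all $q\in Q$. This contradicts the hypothesis. □

**Definition 4.3.** A nonempty finite family $(q_1,\dots,q_m)$ of points of $\Gamma$ is **balanced** if $\sum\alpha_i\ell_{q_i}\ge0$ on $K$ for some weights $\alpha_i>0$.

Lemma 4.2 with $K'=K$ shows that

$$\text{the convex hull of a balanced family contains a solution.} \tag{7}$$

**Lemma 4.4.** *Let $(q_1,\dots,q_m)$ be balanced, $W=\bigcap_iZ(q_i)$ and $v\in W\cap\operatorname{conv}\{q_i\}$. Let $J$ be a set of indices $j$ for which $q_j\in W$ and $K$ coincides with $P$ near $q_j$. For all sufficiently small $\varepsilon_j\ge0$, the family remains balanced when each $q_j$, $j\in J$, is replaced by $\tilde q_j=q_j+\varepsilon_j(v-q_j)$.*

**Proof.** Fix $j\in J$. Since $\tilde q_j\in W\cap\operatorname{conv}\{q_i\}$, Lemma 4.1 gives $\ell_{\tilde q_j}\ge0$ on $W$. Choose $r$ such that $N=K_r(q_j)$ is a polytope.

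Hoffman's theorem [6] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. Thus
$$\operatorname{dist}(z,W\cap N)\le c\sum_i|\ell_{q_i}(z)|\qquad(z\in N).$$
The affine function $\ell_{\tilde q_j}-\ell_{q_j}$ is nonnegative on $W$, and its gradient has norm $\eta=\|F(\tilde q_j)-F(q_j)\|$. Consequently
$$\ell_{\tilde q_j}-\ell_{q_j}+c\eta\sum_i|\ell_{q_i}|\ge0\quad\text{on }N.$$
By the minimax theorem there are numbers $b_{ji}\in[-c\eta,c\eta]$ such that, on $N$,

$$\ell_{\tilde q_j}\ge\ell_{q_j}-\sum_ib_{ji}\ell_{q_i}. \tag{8}$$

Both sides are affine and vanish at $\tilde q_j$. For small $\varepsilon_j$, the set $N$ is a neighborhood of $\tilde q_j$ in $K$. Therefore (8) holds on all of $K$.

For $j\notin J$ put $\tilde q_j=q_j$ and $b_{ji}=0$. The matrix $b=(b_{ji})$ tends to zero with the $\varepsilon_j$. So if $\alpha$ is the original weight vector, $\tilde\alpha^T=\alpha^T(I-b)^{-1}$ is positive for small $\varepsilon_j$. By (8), $\sum\tilde\alpha_j\ell_{\tilde q_j}\ge\sum\alpha_i\ell_{q_i}\ge0$ on $K$. □

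For $p,q\in\Gamma$ we say that **$q$ controls $p$** if there is a constant $c$ with

$$\ell_x(q)\le c\,\operatorname{dist}(x,Z(p))\quad\text{for all }x\in K\text{ near }p. \tag{9}$$

Part 1 of the next lemma follows [12, Lemma 9]. Part 2 gives the same linear bound without any Lipschitz condition.

**Lemma 4.5.** *Let $p,q\in\Gamma$.*

1. *If $F$ is Lipschitz on a neighborhood of $p$ in $K$, then $p$ controls $p$.*
2. *If $\ell_q\ge0$ on $Z(p)$ and $Z^-(p)\not\subset Z^-(q)$, then $q$ controls $p$.*

**Proof.** For $x\in K$ near $p$, let $\tilde x$ be the projection of $x$ onto $Z(p)$, and put $\eta=\|x-\tilde x\|\le\|x-p\|$.

*1.* By (4), $\ell_{\tilde x}(p)\le0$. The map $x\mapsto\ell_x(p)$ is Lipschitz near $p$, so (9) follows.

*2.* Pick $z^0\in Z^-(p)\setminus Z^-(q)$. Choose an open ball $V\subset U$ about $p$ and constants $\beta,L>0$ such that $\ell_y(z^0)\le-\beta$ and $\|F(y)\|\le L$ for $y\in K\cap V$. Fix $s\in(0,1)$ with $(1-s)p+sq\in V$. Define
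$$t=L\eta/\beta,\qquad w=(1-t)\big((1-s)\tilde x+sq\big)+tz^0 .$$
For $x$ close to $p$ we have $t\le1/2$ and $x,w\in K\cap V$.

The function $\ell_q$ is nonnegative at $\tilde x$, $q$ and $z^0$, hence at $w$. By (4), $\ell_w(q)\le0$. Therefore
$$0=\ell_w(w)\le(1-t)(1-s)\,\ell_w(\tilde x)-t\beta .$$
This gives $\ell_w(\tilde x)\ge t\beta=L\eta$, and so $\ell_w(x)\ge0$. A second application of (4) yields $\ell_x(w)\le0$. Expanding $w$, we obtain
$$(1-t)s\,\ell_x(q)\le|\ell_x(\tilde x)|+t|\ell_x(z^0)|\le L\eta+tL\|z^0-x\|,$$
which implies (9). □

**Example 4.6.** Let $K=[-1,1]^2\times[0,1]$ and $F(u,y)=(\sqrt y\,Ru,-1)$, where $R$ is the rotation of the plane by $\pi/2$. For $x=(u,y)$, $x'=(u',y')$ and $\tau=\langle Ru,u'\rangle$,
$$\ell_x(x')=\sqrt y\,\tau-(y'-y),\qquad-\ell_{x'}(x)=\sqrt{y'}\,\tau-(y'-y).$$
If $\tau(y'-y)\ge0$, the second number is at least the first. Otherwise both have the sign of $\tau$. Thus $F$ is pseudomonotone. It lacks the CPP, as the solution $(0,0,1)$ and the point $(\tfrac12,0,1)$ show.

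For $p=(u_0,0)$ with $u_0\ne0$ we have $\operatorname{dist}(x,Z(p))=y$ and $\ell_x(p)=\sqrt y\,\langle Ru,u_0\rangle+y$. So $p$ does not control itself. In particular, no multiple of $F$ by a positive continuous function on $K$ is monotone, since monotonicity would give $\ell_x(p)\le c|\ell_p(x)|=cy$.

## 5. Convergence without the cutting plane property

We first show that the right-hand side of (9) has a small sum over each late visit to a neighborhood of $p$. This is the only use of (B.7).

**Lemma 5.1.** *Assume (H) and let $p\in C_0$. There is $r>0$ with the following property. If $m_l\le n_l$, $m_l\to\infty$, and $\|x^k-p\|\le r$ for $m_l\le k\le n_l$, then*
$$\sum_{k=m_l}^{n_l}\operatorname{dist}(x^k,Z(p))\to0 .$$

**Proof.** Since $p$ is flat, we can choose $r_1$ such that $N=K_{r_1}(p)$ is a polytope and (B.7) holds with radius $r_1$. Let $z_j$ be the vertices of $N$, and let $J=\{j:\ell_p(z_j)\ne0\}$.

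Write each $x^k\in N$ as a convex combination $\sum_j\theta^k_jz_j$. Replacing $z_j$ by $p$ for $j\in J$ produces a point of $Z(p)$. Hence

$$\operatorname{dist}(x^k,Z(p))\le\operatorname{diam}(N)\sum_{j\in J}\theta_j^k. \tag{10}$$

Let $\Psi_j(t)$ be the Lebesgue measure of $\{\theta\in(0,1):\rho_{z_j}(\theta)\ge t\}$. It is nonincreasing, and $\int_0^\infty\Psi_j=\int_0^1\rho_{z_j}<\infty$. For $0<\theta<\theta_j^k$ we have $x^k\in\theta z_j+(1-\theta)N$. Therefore

$$\theta_j^k\le\Psi_j\big(D(z_j,x^k)\big). \tag{11}$$

Choose $r\le r_1/2$ and $c>0$ such that Lemma 3.2 holds with radius $2r$ and constant $c$ for all $z_j$, $j\in J$. Fix $R\in\mathbb N$. Since $x^k-x^{k-1}\to0$, for large $l$ we have $\|x^k-p\|\le2r$ on the longer interval $m_l-R\le k\le n_l+R$.

On that interval the nonnegative sequence $D(z_j,x^k)$, $j\in J$, is monotone with steps of size at least $c$. Its values for $m_l\le k\le n_l$, in increasing order, are therefore at least $cR,\ c(R+1),\dots$. By (11),
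$$\limsup_{l\to\infty}\sum_{k=m_l}^{n_l}\theta_j^k\le\sum_{i\ge R}\Psi_j(ci).$$
Let $R\to\infty$ and use (10). □

**Lemma 5.2.** *Assume (H), and let $p\in C_0$ and $x^*\in S$. No point $q=x^*+\sigma(p-x^*)\in\Gamma$ with $\sigma\neq0$ controls $p$.*

**Proof.** Suppose that $q$ does. We have $\sigma a_k(p)=a_k(q)-(1-\sigma)a_k(x^*)$. By (5), (9) and (A.5), there are $c,r>0$ such that $\|x^k-p\|\le r$ implies

$$\sigma\big(D(p,x^k)-D(p,x^{k-1})\big)\le c\big(\operatorname{dist}(x^k,Z(p))+|a_k(x^*)|+\delta_k\big). \tag{12}$$

Decrease $r$ so that Lemma 5.1 applies and $\|x^k-p\|>r$ for infinitely many $k$. This is possible by Lemma 3.3(2).

Let $x^{k_l}\to p$. Then $D(p,x^{k_l})\to0$ by Lemma 2.2. Let $[m_l,n_l]$ be the maximal interval of indices containing $k_l$ on which $\|x^k-p\|\le r$. We have $n_l<\infty$ and $m_l\to\infty$. Since $x^k-x^{k-1}\to0$,

$$\|x^{m_l}-p\|\to r,\qquad\|x^{n_l}-p\|\to r. \tag{13}$$

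By Lemmas 3.1 and 5.1, the sum of the right-hand side of (12) over $[m_l,n_l]$ tends to zero. If $\sigma>0$, summing (12) over $(k_l,n_l]$ gives $D(p,x^{n_l})\to0$. If $\sigma<0$, summing over $(m_l,k_l]$ gives $D(p,x^{m_l})\to0$. In both cases (B.5) contradicts (13). □

**Corollary 5.3.** *Assume (H), and let $p\in C_0$ and $x^*\in S$.*

1. *$F$ is not Lipschitz on any neighborhood of $p$ in $K$.*
2. *$Z^-(q)=Z^-(p)$ for all $q\in(x^*,p]$.*
3. *$F(x^*)=0$.*

**Proof.** *1.* Combine Lemma 4.5(1) with Lemma 5.2 for $\sigma=1$.

*2.* By Lemma 3.3(5), $\ell_p(q)=0$. Also $\ell_{x^*}\ge0$ on $K$. Lemma 4.1 gives $Z^-(q)\subset Z^-(p)$, and in particular $\ell_q\ge0$ on $Z(p)$. If the inclusion were strict, $q$ would control $p$ by Lemma 4.5(2), contrary to Lemma 5.2.

*3.* If $F(x^*)\ne0$, then $\ell_{x^*}>0$ on $\operatorname{int}K$. The set $Z^-(p)$ is nonempty and open in $K$, so it contains an interior point $z$. Then $\ell_q(z)>0$ for $q$ near $x^*$, contrary to part 2. □

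The next two results exclude balanced families in $C_0$.

**Lemma 5.4.** *Assume (H). Every balanced family $(p_1,\dots,p_m)$ of points of $C_0$ is contained in $E$.*

**Proof.** Suppose that $I=\{i:p_i\notin E\}$ is nonempty. Put $W=\bigcap_iZ(p_i)$. By Lemma 3.3(5), $E\subset W$. Let $v$ solve the variational inequality for $F$ on $\operatorname{conv}\{p_i:i\in I\}$. By (6), $v\notin E$.

For $i\in I$, (4) gives $\ell_{p_i}(v)\le0$. For $j\notin I$ and every $i$ we have $\ell_{p_i}(p_j)=0$, hence $\ell_{p_j}(p_i)\le0$. So $\ell_{p_j}(v)\le0$ as well. Since the family is balanced, all these values at $v$ vanish. Thus $v\in W$.

The points $p_j$ are flat. By Lemma 4.4 we can move every $p_j$, $j\notin I$, a small positive distance towards $v$ and keep the family balanced. By (6), no member of the new family lies in $E$, and neither does any point of its convex hull. As $S\subset E$, this contradicts (7). □

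We need the Lagrange multiplier rule in the following form.

(L) Let $f,g$ be affine. If $\{z\in K:g(z)>0\}$ is nonempty and $f\ge0$ on it, then $f\ge\gamma g$ on $K$ for some $\gamma\ge0$.

**Proposition 5.5.** *Under (H), there is no balanced family of points of $C_0$.*

**Proof.** Suppose there is one. Let $Q$ be its convex hull, and let $p$ be one of its members.

By Lemma 5.4 and (6), $Q\subset E$. Lemmas 3.3(5) and 4.1 give the first of the following relations, and (4) then gives the second:

$$\ell_q\ge0\ \text{ on }E,\qquad\ell_q=0\ \text{ on }Q\qquad(q\in Q). \tag{14}$$

Moreover, $K$ coincides with $P$ near each point of $Q$. For the members of the family this follows from flatness. Any other point of $Q$ lies in the relative interior of a segment in $K$. It cannot belong to $M$, since convexity of the $g_j$ would then put the whole segment in $M$.

Among all balanced families $(p,q_2,\dots,q_m)$ with $q_i\in Q\setminus S$, call those with the least $m$ *minimal*. Since $p\notin S$, we have $m\ge2$.

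*Step 1. If $m\ge3$, then $[q_2,q_3]$ meets $S$ for every minimal family.*

Put $g=\alpha_2\ell_{q_2}+\alpha_3\ell_{q_3}$, where $\alpha_i$ are the weights. If $g\le0$ on $K$, both points could be deleted. So $g$ is positive somewhere on $K$.

By (14), the set $K'=\{z\in K:g(z)\ge0\}$ contains $[q_2,q_3]$. At each of its points one of $\ell_{q_2},\ell_{q_3}$ is nonnegative. Lemma 4.2 gives $q\in[q_2,q_3]$ with $\ell_q\ge0$ on $K'$. By (L), $\ell_q\ge\gamma g$ on $K$ for some $\gamma\ge0$.

If $q\notin S$, then $\gamma>0$, and replacing $q_2,q_3$ by $q$ gives a shorter balanced family. Hence $q\in S$.

*Step 2. We have $m=2$.*

Suppose $m\ge3$. The set $Q\setminus S$ is open in $Q$. By (14) and Lemma 4.4 with $v=p$, a minimal family therefore remains minimal when $q_2$ and $q_3$ are moved slightly towards $p$.

Let $\pi$ be an affine map whose zero set is $\operatorname{aff}S$. By Lemma 3.3(3), $\pi(p)\neq0$. After one such move we may thus assume $\pi(q_2)\ne0\ne\pi(q_3)$. By Step 1, $\pi(q_2)$ is a negative multiple of $\pi(q_3)$.

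Move $q_2$ once more and apply Step 1 again. This shows that $(1-\varepsilon)\pi(q_2)+\varepsilon\pi(p)$ is a multiple of $\pi(q_3)$ for small $\varepsilon>0$. Hence $\pi(p)$ is a nonzero multiple of $\pi(q_3)$. Interchanging $q_2$ and $q_3$ if necessary, we obtain
$$\pi(p)=\tau\,\pi(q_2)\quad\text{with }\tau>0 .$$

Let $x^*$ be a relative interior point of the convex set $S$. The vector $d=(p-x^*)-\tau(q_2-x^*)$ is parallel to $\operatorname{aff}S$. For small $s>0$, the point $x^{**}=x^*+\frac{s}{1-s\tau}d$ belongs to $S$, and
$$q:=x^*+s(p-x^*)=(1-s\tau)x^{**}+s\tau q_2 .$$

By the first representation and Corollary 5.3, $Z^-(q)=Z^-(p)$. By the second, together with (14) and Lemma 4.1, $Z^-(q)\subset Z^-(q_2)$. Now (L), applied to $-\ell_{q_2}$ and $-\ell_p$, gives $\ell_{q_2}\le\gamma\ell_p$ on $K$ with $\gamma\ge0$. So $q_2$ can be deleted if the weight of $p$ is increased by $\gamma\alpha_2$. This contradicts minimality.

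*Step 3. The case $m=2$ is impossible.*

Here $\alpha_1\ell_p+\alpha_2\ell_{q_2}\ge0$ on $K$. Thus $\ell_{q_2}\ge0$ on $Z(p)$, and $\ell_{q_2}>0$ on the nonempty set $Z^-(p)$. By Lemma 4.5(2), $q_2$ controls $p$.

By (7), a solution $x^*$ lies strictly between $p$ and $q_2$. Then $q_2=x^*+\sigma(p-x^*)$ with $\sigma<0$, which contradicts Lemma 5.2. □

We can now prove the main result.

**Theorem 5.6.** *Assume (A.1)–(A.7), and let $h$ be a zone-coercive Bregman-like function satisfying (B.7). For every sequence $\{x^k\}$ generated by Algorithm 2.4 there is a solution $x^*$ with*

$$\frac1N\sum_{k=1}^N\|x^k-x^*\|\to0. \tag{15}$$

*The whole sequence converges to $x^*$ if at least one of the following holds:*

1. *there is more than one solution, or some solution lies outside $M$;*
2. *$F(\hat x)\neq\{0\}$ for some solution $\hat x$;*
3. *some solution lies on no line segment contained in $\partial K$;*
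4. *$F$ is locally Lipschitz on $K\cap U$.*

**Proof.** If $\{x^k\}$ converges to a solution, there is nothing to prove. So assume (H). We show that (15) holds and that conditions 1–4 all fail. Conditions 2, 3 and 4 fail by Lemma 3.3 and Corollary 5.3.

Put $\Lambda_N=\sum_{k\le N}\lambda_k$. Let $\mu_N$ be the probability measure obtained by placing mass $\lambda_k/\Lambda_N$ at $x^k$ for $1\le k\le N$. Let $\mu$ be any weak limit of a subsequence. It is a probability measure on $C$.

By (5), $\sum_{k\le N}\lambda_ka_k(z)\ge-D(z,x^0)$ for $z\in K$. The operator $F$ is continuous on a neighborhood of $C$ in $K$, and it vanishes on $S$ by Corollary 5.3. Dividing by $\Lambda_N\to\infty$, we get
$$\int_{C_0}\ell_p(z)\,d\mu(p)\ge0\qquad\forall z\in K .$$

Suppose $\mu(C_0)>0$. The mean of a bounded measurable map into a finite-dimensional space lies in the convex hull of its range. Applied to $p\mapsto\ell_p$ on $C_0$, this produces a balanced family in $C_0$, contrary to Proposition 5.5.

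Hence $\mu(C_0)=0$, and $C$ contains a solution $x^*$. By Lemma 3.3(3), $S=\{x^*\}\subset M$, so condition 1 fails too. Every limit $\mu$ is now the unit mass at $x^*$. Therefore $\int\|x-x^*\|\,d\mu_N\to0$, and (A.5) gives (15). □

For a bounded sequence, (15) is equivalent to convergence to $x^*$ along a set of indices of density one.

If $\partial K$ contains no line segment, then (A.7) holds with $U=\emptyset$, (B.7) holds by Lemma 2.3, and condition 3 is satisfied. This recovers [10, Theorem 5.8], including its multi-valued case. For sets with flat faces we obtain the following.

**Corollary 5.7.** *Assume (A.1)–(A.3) and (A.5). Let $F:K\to\mathbb R^n$ be continuous and pseudomonotone. Let $h$ be a zone-coercive Bregman-like function satisfying (B.7), for example any function (2). Then every subproblem (3) is solvable, and Theorem 5.6 applies. In particular, if $K$ is a polyhedron or $F$ is locally Lipschitz, every sequence generated by the BPPA converges to a solution of $VI(K,F)$.*

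**Proof.** Conditions (A.4), (A.6) and (A.7) are immediate. A polyhedron can be described with $I_2=\emptyset$, so that $M=\emptyset$. It remains to prove solvability.

By (B.1) and (B.4), $\nabla h:\operatorname{int}K\to\mathbb R^n$ is a continuous bijection. By invariance of domain its inverse is continuous. Put
$$x(\xi)=(\nabla h)^{-1}\big(\nabla h(x^{k-1})+\xi\big),\qquad T(\xi)=-\lambda_kF(x(\xi)).$$
Fix $x^*\in S$. If $\xi=tT(\xi)$ with $t\in[0,1]$, the computation leading to (5) gives $D(x^*,x(\xi))\le D(x^*,x^{k-1})$. By (B.2) and the continuity of $F$, all such $\xi$ form a bounded set. By Schaefer's theorem [14], a continuous map of $\mathbb R^n$ with this property has a fixed point. A fixed point $\xi$ of $T$ gives the solution $x(\xi)$ of (3). □

## 6. Concluding remarks

Assumption (A.7) cannot simply be deleted from Theorem 5.6, even for a polyhedron, a continuous operator and a function of the form (2).

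**Example 6.1.** Let $K=\mathbb R^2\times\mathbb R^3_+$, with points $x=(u,y)$. Take $\chi_k=1$ and
$$h(x)=\tfrac12\|x\|^2-2\sum_{i=1}^3\sqrt{y_i}.$$
For $i=1,2,3$ define
$$w_i(\vartheta)=e^{3\sin(\vartheta+2\pi i/3)},\qquad H_i(\vartheta)=w_i(\vartheta)+w_i'(\vartheta)=w_i(\vartheta)\big(1+3\cos(\vartheta+2\pi i/3)\big).$$
One of the three cosines is always at most $-1/2$. Hence $\min_iH_i(\vartheta)<0$ for every $\vartheta$.

Define $x^k=(u^k,y^k)$ and $f^k$ by
$$u^k=r_k(\cos\log k,\ \sin\log k),\qquad r_k=1+k^{-1/2},\qquad y^k_i=\big(k\,w_i(\log k)\big)^{-2},$$
$$f^k=\nabla h(x^{k-1})-\nabla h(x^k).$$
The cluster points of $\{x^k\}$ form the circle $C=\{(u,0):\|u\|=1\}$. Since $\frac{d}{dt}\big(t\,w_i(\log t)\big)=H_i(\log t)$, we have
$$f^k=(0,H(\log k))+O(1/k),$$
$$\langle f^k,x^k\rangle=r_k\Big(r_{k-1}\cos\log\tfrac k{k-1}-r_k\Big)+O(k^{-2})=\tfrac12k^{-3/2}+O(k^{-2}).$$
Choose $k_0\geq2$ with $\langle f^k,x^k\rangle>0$ for $k\ge k_0$. The set $\Omega=C\cup\{x^k:k\ge k_0\}$ is compact, and the points $x^k$ are distinct.

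Put $F_0(x^k)=f^k$, $F_0((\cos\vartheta,\sin\vartheta),0)=(0,H(\vartheta))$, and $F_0(x)=0$ for $\|x\|\le1/2$. This defines a continuous map on a closed set. Extend it continuously to $\mathbb R^5$ by Tietze's theorem, and set $F(0)=0$ and
$$F(x)=F_0(x)+\left(\frac{\max\{0,-\langle F_0(x),x\rangle\}}{\|x\|^2}+\operatorname{dist}(x,\Omega)\right)x\qquad(x\neq0).$$
Then $F$ is continuous and equals $F_0$ on $\Omega$. Moreover $\langle F(x),x\rangle\ge0$, with equality only on $C\cup\{0\}$.

A solution must satisfy $\langle F(x),x\rangle\le0$. No point of $C$ is a solution, because some $H_i$ is negative there. Hence $S=\{0\}$, and $F$ is pseudomonotone with respect to $S$.

All hypotheses of [10, Theorem 5.8] hold except the one on $\partial K$. Yet $\{x^k\}_{k\ge k_0}$ satisfies (3), does not converge, and has no solution among its cluster points.

On polyhedra, and for the functions (2), the conjecture of [10] is therefore true for continuous pseudomonotone operators. It is false for continuous operators that are only pseudomonotone with respect to the solution set.

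Three questions remain open here:

- whether (15) can be strengthened to convergence when conditions 1–4 of Theorem 5.6 all fail;
- whether $F$ may be multi-valued near $\Gamma$;
- whether (B.7) can be omitted.
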